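# Scheduling Nonlinear Sensors Is Harder than Scheduling Linear Ones: Tight Exponents for Tri-Diagonal Gaussian Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately sensors can be scheduled to minimize the conditional entropy of a Gaussian process whose covariance, or inverse covariance, is block tri-diagonal. Tzoumas, Atanasov, Jadbabaie and Pappas obtain normalized loss $1/2$ on these processes, at the same cost for nonlinear sensors as for linear ones. We show that the two costs separate at higher accuracy. Suppose one of $m$ sensors is active at each of $K$ steps. Then $2Km^{\lceil Q\rceil}$ entropy evaluations suffice for loss $\varepsilon$, with $Q$ as follows. For a Markov process with one-step correlation at most $a<1$, $Q=\log(1/\varepsilon)/\log(1/a^2)$ for linear Gaussian sensors, and $Q=a^2/((1-a^2)\varepsilon)$ for arbitrary sensors. For a block tri-diagonal covariance, $Q=1/\varepsilon$. Under the Gap Exponential Time Hypothesis, and for small $\varepsilon$, all three exponents are optimal up to an absolute constant. For algorithms that access the sensors only through entropy evaluations, we prove unconditionally that the exponent must be of order $1/\varepsilon$ in the last two cases, for fixed $a$. The lower bounds use vector-valued sensors and growing state dimension.

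## I. Introduction

A robot that builds a map, or a network that tracks a target, can usually operate only a few of its sensors at once. Tzoumas et al. [1] select these sensors so as to minimize the entropy of the whole trajectory given the measurements. They identify two classes of Gaussian processes as computationally favorable:

- those with a block tri-diagonal *inverse covariance*, as in mapping and in linear systems driven by noise;
- those with a block tri-diagonal *covariance*, as in the tracking of a target that decorrelates its motion.

Their greedy algorithm loses at most half of the attainable entropy reduction. On both classes, after linearizing the sensors, they match the running time known for linear sensors [2]. This leaves the following question: "How far can the loss be lowered on these two classes, and does nonlinearity remain free of cost?"

For general processes, loss $1/e+o(1)$ is attainable with polynomially many evaluations [3], and improving this constant for information gain is NP-hard [4]. On chains, dynamic programming is exact when an observation reveals the state [5]. For linear Gaussian models, pruned tree searches with error bounds appear in [6], [7]. Recent determinant maximization algorithms [8], [9] give additive guarantees on log-determinants of sums of rank-one matrices. None of these works determines the cost of a prescribed loss on the two classes above.

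Two works are closest to ours in method. Nemhauser and Wolsey [10] trade evaluations against accuracy for general submodular functions, using a hidden optimal set. Sharan et al. [11] show that predicting from the last $q$ observations has error at most $I/q$, where $I$ is the information between past and future, and they prove lower bounds with parity-based hidden Markov models. Their problem is prediction, and their lower bounds design the hidden process. In our lower bounds the process is a standard Gaussian one, so all long-range structure must come from the sensors.

**Main contributions:**

1. We give an algorithm that attains any loss $\varepsilon>0$ on both classes, provided that the one-step correlation in the first is at most $a<1$. For bounded sensor budgets, its number of evaluations is linear in the horizon and polynomial in the number of sensors (Theorem 1).
2. We prove an unconditional separation in the number of evaluations. On the same Gauss–Markov process, with one sensor per step, linear sensors need $m^{O(\log(1/\varepsilon))}$ evaluations per step, while nonlinear sensors can need $m^{\Omega(1/\varepsilon)}$ (Theorem 2).
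3. Under Gap-ETH, we prove that the exponents of Theorem 1 are optimal up to an absolute constant, uniformly in $a$, even when the sensors are given explicitly (Theorem 3).

**Technical contributions:**

1. *Short memory.* We bound the total information between past and future measurements by a multiple of the information that the schedule collects. The multiple does not depend on the dimension, the sensors or the noise. This turns the additive window argument of [11], [12] into a multiplicative guarantee.
2. *Long memory.* We construct nonlinear sensors that carry a random key through arbitrarily many steps of a rapidly mixing Gaussian process. Each hop uses the syndrome technique of Körner and Marton [13], as in key agreement from correlated sources [14]. Theorem 1 shows that linear sensors cannot reproduce this effect.

**Notation:** We write $[m]=\{1,\dots,m\}$ and $x_{i:j}=(x_i,\dots,x_j)$, dropping indices below $1$. Entropy, mutual information and covariance are denoted by $\mathbb H$, $\mathbb I$ and $\Sigma(\cdot)$. Logarithms have base $2$.

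## II. Problem Formulation

**System Model.** The batch state $x=x_{1:K}$, with $x_k\in\mathbb R^n$, is Gaussian and $\Sigma(x)\succ0$. We consider two classes.

- *Tri-diagonal inverse covariance.* Here $\Sigma(x)^{-1}$ is block tri-diagonal, so $x$ is a Markov chain. We assume that the canonical correlations of each pair $(x_k,x_{k+1})$ are at most $a\in(0,1)$, and we set $\tau=a^2/(1-a^2)$. An example is
$$x_{k+1}=a\,x_k+\sqrt{1-a^2}\,w_k,\qquad x_1,w_1,w_2,\ldots\ \text{i.i.d. }\mathcal N(0,I).\tag{1}$$
- *Tri-diagonal covariance.* Here $\Sigma(x)$ is block tri-diagonal. An example, with $\theta>0$ and independent standard Gaussian vectors $\xi_k,\zeta_k$, is
$$x_k=(\xi_k,\xi_{k+1})+\theta\zeta_k.\tag{2}$$

**Measurement Model.** At time $k$, sensor $i\in[m]$ returns the vector $g_{i,k}(x_k)+v_{i,k}$. The sensor is *linear* if $g_{i,k}$ is linear and $v_{i,k}$ is a nondegenerate Gaussian. It is a *tanh sensor* if $v_{i,k}\sim\mathcal N(0,I)$ and each component of $g_{i,k}$ has the form $A\prod_{j\in J}\tanh(\beta[x_k]_j)$. Tanh sensors are bounded and analytic.

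**Assumption 1.** The noises are independent of each other and of $x$, and every measurement has finite mutual information with $x$.

**Sensor Scheduling Model.** A schedule is a sequence $S=S_{1:K}$ of subsets of $[m]$. It is feasible if $|S_k|\le s_k$ for all $k$. Let $y_k$ collect the measurements of the sensors in $S_k$.

**Problem 1.** Find a feasible schedule that minimizes $\mathbb H(x\mid y_{1:K})$, or equivalently maximizes
$$f(S)=\mathbb I(x;y_{1:K}).$$

Let $f^\star>0$ be the maximum. The *loss* of $S$ is $1-f(S)/f^\star$, which is the ratio bounded by $1/2$ in [1, Theorem 2]. Throughout, $f$ is the exact information, with no linearization. As in [1], we count evaluations of $f$.

## III. Main Results

We treat three cases.

| Case | Block tri-diagonal matrix | Sensors | Loss $\varepsilon_q$ | Exponent $Q$ |
|---|---|---|---|---|
| 1 | inverse covariance | arbitrary | $\tau/(q+\tau)$ | $\tau/\varepsilon$ |
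| 2 | inverse covariance | linear | $a^{2q}$ | $\log(1/\varepsilon)/\log(1/a^2)$ |
| 3 | covariance | arbitrary | $1/(q+1)$ | $1/\varepsilon$ |

Below, $f(S_{i:j})$ is the value of the schedule that is empty outside $[i,j]$.

**Algorithm 1** (window length $q\ge1$). Only sets with $|S_k|=s_k$ are considered.

1. For each $k$ and each $S_{k-q+1:k}$, compute $u_k=f(S_{k-q+1:k})-f(S_{k-q+1:k-1})$.
2. Starting from $D_0=0$, compute for $k=1,\dots,K$
$$D_k(S_{k-q+2:k})=\max_{S_{k-q+1}}\big[D_{k-1}(S_{k-q+1:k-1})+u_k\big].$$
3. Backtrack from a maximizer of $D_K$. The result maximizes $U_q(S)=\sum_k u_k$.

**Theorem 1.** *Let $B=\max_k\binom m{s_k}$. Algorithm 1 makes at most $2KB^q$ evaluations, and in each case its loss is at most $\varepsilon_q$. In particular, if all $s_k=1$, then $2Km^{\lceil Q\rceil}$ evaluations suffice for loss $\varepsilon$.*

The loss decays exponentially in $q$ in Case 2, but only as $1/q$ in the other two cases. We next show that the slow decay is unavoidable.

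Call an evaluation oracle *$r$-accurate* if it is exact on schedules with at most $r$ sensors per step, and errs by at most $2^{1-r}f^\star$ on all other schedules. Thus infeasible schedules may also be queried.

**Theorem 2.** *Let $q,m,r\ge1$, $K=q+1$ and $s_k=1$. Consider either*

- *process (1) with tanh sensors, and $\varepsilon=a^2/(30q)$; or*
- *process (2) with linear sensors, and $\varepsilon=1/(5q)$.*

*For every randomized algorithm that accesses the sensors only through $R$ evaluations, there are such an instance and an $r$-accurate oracle on which it attains loss at most $\varepsilon$ with probability at most $(Rr^{q+1}+1)/m^{q+1}$.*

Hence exact evaluations of feasible schedules must number $\Omega(m^{q+1})$. For fixed $q$, evaluations of arbitrary schedules to $O(\log m)$ bits must number $m^{q+1-o(1)}$.

*Linear versus nonlinear sensors.* For fixed $a$ and $q$ and large $m$, the best loss obtainable from $O(Km^q)$ such evaluations in Case 1 lies between $a^2/(30q)$ and $\tau/(q+\tau)$. In Case 2 it is at most $a^{2q}$. For example, take $a^2=1/2$ and $\varepsilon=10^{-4}$. Then $2Km^{14}$ evaluations suffice for linear sensors, whereas tanh sensors can require $m^{167-o(1)}$.

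Theorem 2 leaves two matters open: an algorithm might inspect the sensors, and the bounds separate as $a\to1$. We settle both under a standard hypothesis.

**Gap-ETH** [15], [16]. There are constants $\delta,\gamma\in(0,1)$ and $C\ge1$ with the following property. For 3-CNF formulas with $N$ variables and $M\le CN$ clauses, no $O(2^{\gamma N})$-time algorithm distinguishes satisfiable formulas from those in which every assignment violates at least $\delta M$ clauses.

**Theorem 3.** *Assume Gap-ETH. There are absolute constants $c,\varepsilon_0>0$ such that the following holds. Fix a case, $a\in(0,1)$, and $\varepsilon\le\varepsilon_0$ with $cQ\ge1$. No deterministic algorithm attains loss at most $\varepsilon$ in time $O(L^{cQ})$ on all instances of that case, where $L$ is the input length.*

*This holds even if $s_k=1$, $K\le Q$ and $n=O_{a,\varepsilon}(\log m)$. The instances use process (1) with tanh sensors in Case 1, process (1) with linear sensors in Case 2, and process (2) with linear sensors in Case 3.*

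*Source of the hardness.* In these instances, the value of a feasible schedule is a sum of $O(\log m)$ entries from a fixed finite table. The difficulty therefore lies in choosing the schedule, and it would remain if entropies were easy to evaluate.

**Remark 1.** In [1], the noise may vary with time but the functions $g_i$ do not. Theorem 3 also holds under this convention, as shown at the end of Appendix D.

## IV. Conclusion

With bounded sensor budgets, the loss $1/2$ of [1] can be lowered to any $\varepsilon$ on both tri-diagonal classes, provided that $a<1$ in the Markov class. For one sensor per step and small $\varepsilon$, we determined the required exponent up to an absolute constant, under Gap-ETH. On Markov processes, nonlinear sensors raise it from order $\log(1/\varepsilon)$ to order $1/\varepsilon$. With a tri-diagonal covariance, linear sensors already require order $1/\varepsilon$. Our hard nonlinear sensors are built from error-correcting codes, and we do not know whether range or bearing sensors show a similar separation.

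## Appendix A: Proof of Theorem 1

We use the Gaussian strong data processing inequality, which is known. We recall its derivation.

**Lemma 1.** *Let $(X,X')$ be a nondegenerate Gaussian pair with canonical correlations at most $a$. If $W-X-X'$ is a Markov chain, then $\mathbb I(W;X')\le a^2\,\mathbb I(W;X)$.*

*Proof.* Normalize $X$ and $X'$ to be standard Gaussian, so that $\mathbb E[X'\mid X]=FX$ with $\|F\|\le a$. With fresh standard Gaussians $N_1,N_2$, realize $X'$ in two stages:
$$\tilde X=aX+\sqrt{1-a^2}\,N_1,\qquad X'=(F/a)\tilde X+(I-FF^\top/a^2)^{1/2}N_2.$$
The Ornstein–Uhlenbeck step $X\mapsto\tilde X$ multiplies relative entropy with respect to $\mathcal N(0,I)$ by at most $a^2$ [17, Theorem 5.2.1]. Apply this to the law of $X$ given $W$, average over $W$, and use data processing for the second stage. ∎

Fix a schedule, and let $f_k=\mathbb I(x;y_k\mid y_{1:k-1})$, so that $f=\sum_kf_k$. The term $u_k$ of $U_q$ equals $\mathbb I(x;y_k\mid y_{k-q+1:k-1})$.

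Given $x$, the measurement $y_k$ is independent of the others. Expanding $\mathbb I(y_k;x,y_{1:k-q}\mid y_{k-q+1:k-1})$ in both orders therefore gives
$$u_k-f_k=\mathbb I(y_k;y_{1:k-q}\mid y_{k-q+1:k-1})\ge0.\tag{3}$$
The same expansion with $y_{k-q}$ in place of $y_{1:k-q}$ shows that $U_q$ is non-increasing in $q$.

It suffices to prove that every schedule satisfies
$$f\ge(1-\varepsilon_q)U_q.\tag{4}$$
Indeed, by monotonicity some optimal schedule $S^\star$ uses its full budgets. The output $\hat S$ then satisfies $U_q(\hat S)\ge U_q(S^\star)\ge f^\star$, and (4) bounds its loss. The evaluation count follows from Step 1.

Sum (3) over all times and window lengths. The chain rule gives the excess entropy identity (compare [12]), and hence
$$q(U_q-f)\le\sum_{j\ge1}(U_j-f)=\sum_{t=1}^{K-1}\sum_{k>t}\mathbb I(y_k;y_{1:t}\mid y_{t+1:k-1})=\sum_{t=1}^{K-1}\mathbb I(y_{1:t};y_{t+1:K}).\tag{5}$$

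*Case 1.* Let $J_t=\mathbb I(y_{1:t};x_{t+1})$ and $J_0=0$. By the Markov property, the $t$-th term on the right of (5) is at most $J_t$. Lemma 1 gives
$$J_t\le a^2\,\mathbb I(y_{1:t};x_t)=a^2(J_{t-1}+f_t).$$
Summing over $t$ yields $\sum_tJ_t\le\tau f$. Thus $U_q\le(1+\tau/q)f$, which is (4).

*Case 2.* Consider a Gaussian pair whose inverse covariance has blocks $P_{ij}$. Its canonical correlations are at most $a$ if and only if
$$\begin{bmatrix}aP_{11}&P_{12}\\P_{21}&aP_{22}\end{bmatrix}\succeq0.\tag{6}$$
To see this, note that both conditions are invariant under separate changes of coordinates in the two vectors. In canonical coordinates, the pair splits into scalar pairs with inverse covariance proportional to $\left[\begin{smallmatrix}1&-\rho\\-\rho&1\end{smallmatrix}\right]$, for which the equivalence is immediate.

Fix $k>q$ and condition on $Y=y_{k-q+1:k-1}$. The process remains Gaussian and Markov. The conditional density of $(x_j,x_{j+1})$ is proportional to its prior density times two likelihoods: that of the part of $Y$ up to time $j$ given $x_j$, and that of the rest given $x_{j+1}$. Each is the exponential of a concave quadratic. Conditioning therefore adds positive semidefinite matrices to $P_{11}$ and $P_{22}$ and leaves $P_{12}$ unchanged, so it preserves (6).

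By (3), data processing, and $q$ applications of Lemma 1 backwards in time,
$$u_k-f_k\le\mathbb I(y_k;x_{k-q}\mid Y)\le a^{2q}\,\mathbb I(y_k;x_k\mid Y)=a^{2q}u_k.$$
For $k\le q$ we have $u_k=f_k$. Summing over $k$ proves (4).

*Case 3.* Here $y_{1:t-1}$ is independent of $y_{t+1:K}$. Therefore
$$\mathbb I(y_{1:t};y_{t+1:K})=\mathbb I(y_t;y_{t+1:K}\mid y_{1:t-1})\le f_t.$$
By (5), $U_q\le(1+1/q)f$, which is (4). ∎

## Appendix B: Wires

Both lower bounds use the construction of this appendix. We first work with noiseless measurements, which we call *readouts*.

- For process (1), a readout at time $k$ is a parity of sign bits of coordinates of $x_k$. The *value* $\operatorname{val}(\cdot)$ of a list of readouts is their joint entropy.
- For process (2), a readout at time $k$ is a linear form in $(\xi_k,\xi_{k+1})$. The value of a list is its rank.

The value is monotone and subadditive, and repetitions do not change it.

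**Lemma 2.** *Fix $\eta>0$ and finitely many lists of readouts, with repetitions allowed. Each readout can be replaced by a scalar measurement with independent unit Gaussian noise so that, for some $u>0$, every list satisfies*
$$|\mathbb I(x;y)/u-\operatorname{val}|\le\eta.$$
*The measurements are tanh sensors for process (1), and linear sensors for process (2) with a suitable $\theta>0$.*

*Proof.* For (1), replace the parity over $J$ by $A\prod_{j\in J}\tanh(\beta[x_k]_j)$, and take $u=1$. The information is the differential entropy of the output minus that of the noise.

Fix $A$ and let $\beta\to\infty$. The output densities converge pointwise, under a common Gaussian envelope, to the density for the sensors $A\prod_{j\in J}\operatorname{sgn}[x_k]_j$. By dominated convergence, the information converges as well. As $A\to\infty$, the parities can be decoded with vanishing error. By Fano's inequality, the information tends to their entropy.

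For (2), apply $A$ times the linear form to $x_k$. At $\theta=0$, a list with coefficient matrix $F$ has information
$$\tfrac12\log\det(I+A^2FF^\top)=\operatorname{rank}(F)\log A+O(1).$$
Take $A$ large and $u=\log A$. Then take $\theta$ small, using continuity. ∎

From now on, information is measured in units of $u$, which does not affect the loss.

Our instances consist of components that occupy disjoint coordinates, and a sensor concatenates its measurements from all components. The components are independent, so **their informations add**. Lemma 2 is applied only to single components.

**Definition 1.** A *wire* from time $j$ to time $k>j$ consists of a list $Z$ of readouts at times in $[j,k]$, a list $\alpha$ of $d$ readouts at time $j$, and a list $\omega$ of $d$ readouts at time $k$, such that
$$\operatorname{val}(Z,\alpha)=\operatorname{val}(Z,\omega)=\operatorname{val}(Z)+d.$$
Its *weight* is $V=\operatorname{val}(Z)+2d$, and its *gap* is $\Delta=V-\operatorname{val}(Z,\alpha,\omega)$.

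The gap measures how redundant the two ends are once $Z$ is known.

**Lemma 3.**

1. *Process (2) has a wire from $j$ to $k$ with $d=\Delta=1$ and $\operatorname{val}(Z)=k-j-1$.*
2. *For process (1) and integers $h,K\ge1$, there are integers $\ell$ and $d\ge0.28\,a^{2h}\ell$ with the following property. For all $j<k\le K$, there is a wire from $j$ to $k$ with $\Delta\ge0.99\,d$ and $V\le2\ell\lceil(k-j)/h\rceil$.*

*Proof.* Choose times $j=t_0<\dots<t_p=k$, and call $[t_{i-1},t_i]$ hop $i$. Each hop has its own coordinates. It has an *entry key* $\alpha_i$, readable at time $t_{i-1}$, and an *exit key* $\omega_i$, readable at time $t_i$. The list $Z$ contains the *relays* $\omega_i-\alpha_{i+1}$ for $1\le i<p$, read at time $t_i$. The ends are $\alpha=\alpha_1$ and $\omega=\omega_p$.

*Part 1.* Use hops of length one, and let $\alpha_i=\omega_i$ be a coordinate of $\xi_{t_i}$. The relays have rank $p-1$. Together with either end, they span all $p$ keys.

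*Part 2.* Use $p=\lceil(k-j)/h\rceil$ hops of length at most $h$, each with $\ell$ coordinates. Let $B_i,B_i'\in\mathbb F_2^\ell$ be the sign bits of these coordinates at times $t_{i-1}$ and $t_i$. The entries of $E_i=B_i'-B_i$ are i.i.d. Bernoulli, with parameter
$$\arccos(a^{t_i-t_{i-1}})/\pi\ \le\ \nu:=\arccos(a^h)/\pi.$$
We have $1/2-\nu\ge a^h/\pi$. By Pinsker's inequality, the binary symmetric channel with crossover probability $\nu$ has capacity at least $2a^{2h}/(\pi^2\ln2)>0.29\,a^{2h}$.

Binary linear codes attain every rate below this capacity with vanishing decoding error [18, Section 6.2]. Choose such codes of length $\ell\to\infty$ and dimension $d\ge0.28\,a^{2h}\ell$, with parity-check matrix $H\in\mathbb F_2^{(\ell-d)\times\ell}$.

The quantity $\mathbb H(E_i\mid HE_i)$ is the entropy of a uniform codeword given the channel output. At crossover probability $\nu$ it is $o(\ell)$ by Fano's inequality. By data processing, it is no larger at a smaller crossover probability. Take $\ell$ so large that it is at most $0.01\,d/K$.

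Choose $G\in\mathbb F_2^{d\times\ell}$ that maps the code bijectively onto $\mathbb F_2^d$, and set
$$\alpha_i=GB_i,\qquad\omega_i=GB_i'.$$
Besides the relays, put the *syndromes* $HB_i$ and $HB_i'$ in $Z$. Counting bits gives
$$V\le2p(\ell-d)+(p-1)d+2d\le2p\ell.$$

Negating a coordinate at all times preserves the law of (1). Hence adding one codeword $z$ to every $B_i$ and $B_i'$ preserves their joint law. This operation fixes $Z$ and shifts both $\alpha$ and $\omega$ by $Gz$. Each end is therefore uniform on $\mathbb F_2^d$ given $Z$, as Definition 1 requires.

Finally,
$$\omega=\alpha+\sum_{i=1}^pGE_i-\sum_{i=1}^{p-1}(\omega_i-\alpha_{i+1}),$$
and $Z$ determines every $HE_i$. It follows that
$$d-\Delta=\mathbb H(\omega\mid Z,\alpha)\le\sum_i\mathbb H(E_i\mid HE_i)\le0.01\,d.\qquad∎$$

## Appendix C: Proof of Theorem 2

*A component that detects parity.* Take two disjoint copies, called lanes $0$ and $1$, of the wire of Lemma 3 from time $1$ to time $K$, with hops of length one. Superscripts denote lanes.

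At each time $k$ we offer two lists of readouts, of *types* $b_k=0$ and $b_k=1$. Both contain all syndromes available at that time, if there are any. In addition, type $b_k$ contains:

- $\alpha_1^{b_1}$, if $k=1$;
- $\omega_{k-1}^\lambda-\alpha_k^{\lambda\oplus b_k}$ for both $\lambda\in\{0,1\}$, if $1<k<K$;
- $\omega_q^{b_K}$, if $k=K$.

We call this component a *switch*. For any choice of one type per time, the relays join the hops into two disjoint wires. The two ends that are read lie on the same wire exactly when $\sum_kb_k$ is even. So the value is $V'=2\operatorname{val}(Z)+2d$ if the sum is odd, and $V'-\Delta$ if it is even.

For process (2), $V'=2q$ and $\Delta=1$. For process (1), $V'\le4\ell q$ and $\Delta\ge0.277\,a^2\ell$. In both cases,
$$\Delta/(2V')>\varepsilon.\tag{7}$$
Apply Lemma 2, with a small $\eta$, to all selections of at most $m$ lists per time.

*The instances.* For an array $\sigma\in\{0,1\}^{K\times m}$, consider a switch in which sensor $i$ has type $\sigma_{k,i}$ at time $k$. Let $\varphi_\sigma(S)$ be the information that $S$ collects from this switch. It depends only on the entries of $\sigma$ selected by $S$. Let $W=2^{Km}$.

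The *null instance* has one switch for each $\sigma$, so its objective is $f^0=\sum_\sigma\varphi_\sigma$. For $t\in[m]^K$, the *planted instance* has two switches for each $\sigma$ with $\sum_k\sigma_{k,t_k}$ odd, and no others. All instances have $W$ switches, and so they share the same process. The planted objective $f^t$ satisfies
$$f^t(S)-f^0(S)=-\sum_\sigma(-1)^{\sum_k\sigma_{k,t_k}}\varphi_\sigma(S).\tag{8}$$
For a given $k$, pair the arrays that differ only in entry $(k,t_k)$. We obtain three facts.

(i) *If $t_k\notin S_k$ for some $k$, then $f^t(S)=f^0(S)$.* Indeed, each pair cancels in (8).

(ii) *Only the schedule $t$ has loss at most $\varepsilon$.* We have $f^\star\ge f^t(t)\ge W(V'-\eta)$. By (i) and monotonicity of $f^0$, every other feasible schedule has value at most $W(V'-\Delta/2+\eta)$. For small $\eta$, the claim follows from (7).

(iii) *If $|S_k|>r$ for some $k$, then $|f^t(S)-f^0(S)|\le2^{1-r}f^\star$.* The set $S_k\setminus\{t_k\}$ has at least $r$ sensors. It therefore contains both types in all but a fraction $2^{1-r}$ of the $W/2$ pairs.

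When it contains both types, sensor $t_k$ only repeats readouts, so the two noiseless values in the pair agree. Otherwise they differ by at most $V'$, which bounds the value of any single list. Thus (8) has magnitude at most $W(2^{-r}V'+\eta)$. For small $\eta$, this is at most $2^{1-r}f^\star$.

*Counting.* On instance $t$, let the oracle answer with $f^t$ on schedules having at most $r$ sensors per step, and with $f^0$ on all others. It is $r$-accurate by (iii).

Fix the algorithm's random choices and run it on $f^0$. A query with at most $r$ sensors per step contains at most $r^K$ tuples $t$. By (i), for all but $Rr^K$ tuples the run on instance $t$ is identical to this run. By (ii), its output succeeds for at most one of them.

For uniform $t$, the success probability is therefore at most $(Rr^K+1)/m^K$. Averaging over the random choices, some fixed $t$ satisfies the same bound. ∎

## Appendix D: Proof of Theorem 3

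Let $\delta,\gamma,C$ be the constants of Gap-ETH, and set
$$c_1=\delta/576,\qquad c=\gamma c_1/(8C),\qquad\varepsilon_0=(\delta/36)^2.$$
Let $K$ be the largest even integer not exceeding $c_1Q$. Since $cQ\ge1$, we have $c_1Q\ge8$, and so $K\ge c_1Q/2$.

*Links.* A *link* $e$ between times $j<k$ is a component whose measurements depend only on a bit $b$ chosen at time $j$ and a bit $b'$ chosen at time $k$. Its information must be within $\eta$ of $V_e-bb'\Delta_e$.

**Lemma 4.** *There are $\bar V,\bar\Delta>0$ with $\bar\Delta/\bar V\ge6\varepsilon/\delta$ such that, for every $\eta>0$, all pairs $j<k\le K$ have links with $V_e\le\bar V$ and $\Delta_e\ge\bar\Delta$.*

*Proof.* In Cases 1 and 3, take a wire and always read $Z$. At time $j$, read $\alpha$ if $b=1$, and otherwise read $d$ independent readouts on unused coordinates. Do the same with $\omega$ and $b'$ at time $k$. The value is $V-bb'\Delta$, and Lemma 2 supplies the sensors.

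*Case 1.* Choose $h=\max\{1,\lfloor\tau\rfloor\}$. If $\tau<1$, then $ha^{2h}=\tau/(1+\tau)\ge\tau/2$. If $\tau\ge1$, then $h\ge\tau/2$ and $a^{2h}=(1+1/\tau)^{-h}\ge1/e$. So $ha^{2h}\ge\tau/6$ in either event.

Since $\varepsilon\le c_1/2$, we have $K\ge c_1\tau/(2\varepsilon)\ge\tau$, and hence $K\ge h$. By Lemma 3 we may take $\bar V=4\ell K/h$ and $\bar\Delta=a^{2h}\ell/4$. Then
$$\bar\Delta/\bar V\ge\frac{\tau}{96K}\ge\frac{\varepsilon}{96c_1}=\frac{6\varepsilon}{\delta}.$$

*Case 2.* Use three coordinates of (1) and unit noise. Each end measures the shared coordinate if its bit is $1$, and its own private coordinate otherwise. The information is exactly
$$1+\tfrac12\,bb'\log\big(1-a^{2(k-j)}/4\big).$$
So we may take $\bar V=1$ and $\bar\Delta=a^{2K}/6$. The required bound follows from $a^{2K}\ge\varepsilon^{c_1}\ge\sqrt\varepsilon\ge36\varepsilon/\delta$.

*Case 3.* Take $\bar V=K$ and $\bar\Delta=1$. Then $1/K\ge\varepsilon/c_1\ge6\varepsilon/\delta$. ∎

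Fix $\eta<\delta\bar\Delta/12$. The links depend only on $a$ and $\varepsilon$, and their sensor parameters can be taken rational. They form a fixed finite collection, which we build into the reduction.

*The reduction.* Take a formula with $N$ variables and $M\le CN$ clauses. Distribute the variables evenly over the first $K/2$ times, and the clauses evenly over the last $K/2$ times.

At a variable time, there is one sensor for each assignment of that time's variables. At a clause time, there is one sensor for each way of choosing a literal from each of that time's clauses. After padding with duplicates, every time has $m=3^{\lceil2CN/K\rceil}$ sensors.

For each occurrence of a literal, create a link from the time of its variable to the time of its clause. Set $b=1$ if the literal is false, and $b'=1$ if the clause chooses it. Measurements of a link that do not depend on its bits are included in every sensor of the relevant time.

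There are $\Lambda\le3M$ links. Hence $n=O(N)=O(\log m)$, and the instance can be written in time $m\cdot\mathrm{poly}(N)$.

*Correctness.* Suppose that the formula is satisfiable. Then some schedule has $bb'=0$ on every link, so $f^\star\ge\sum_eV_e-\Lambda\eta$.

Let $S$ have loss at most $\varepsilon$, and fill its empty steps arbitrarily. If $X$ links have $bb'=1$, then $f(S)\le\sum_eV_e-X\bar\Delta+\Lambda\eta$. Comparing the two bounds gives
$$X\bar\Delta\le3M(\varepsilon\bar V+2\eta)<\delta M\bar\Delta.$$
Each clause violated by the assignment encoded in $S$ contributes a link to $X$, because its chosen literal is false. So this assignment violates fewer than $\delta M$ clauses. Counting its violated clauses therefore solves the problem in Gap-ETH.

*Running time.* We have $1\le cQ\le\gamma K/(4C)$. An algorithm running in time $O(L^{cQ})$ would thus solve that problem in time
$$m^{cQ}\,\mathrm{poly}(N)\le3^{\gamma N/2}\,\mathrm{poly}(N)=O(2^{\gamma N}),$$
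contradicting Gap-ETH. ∎

*Proof of Remark 1.* List all $mK$ functions $g_{i,k}$ as sensors. Give each unit noise at its intended time, and a large constant noise variance at all other times. If this variance is large enough, a use at a wrong time collects at most $\eta'/K$ per link, for any prescribed $\eta'>0$. By subadditivity of $f$, replacing all such uses with intended sensors loses at most $\Lambda\eta'$. For small $\eta'$, the strict inequality $X<\delta M$ is preserved. ∎
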